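# On the Approximation Power of Two-Layer ReLU Networks That Are Themselves Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis showed that $\mathrm{poly}(d)$ random ReLUs approximate any 1-Lipschitz function on $[-1,1]^d$ to any fixed $L_2$ error $\epsilon$. We ask how wide the network must be if it is also required to be 1-Lipschitz. The answer is neither polynomial nor exponential. For small fixed $\epsilon$ it lies between $\exp(d^{1-6\epsilon^{2/5}})$ and $\exp(d^{1-\kappa})$, where $\kappa=\kappa(\epsilon)>0$. Random ReLUs attain the upper-bound. The lower-bound holds for fully trained networks with unrestricted weights and for every permutation-invariant random feature model, even if the approximator may be $d$-Lipschitz.

## 1 Introduction

### 1.1 Background and motivation

Uniform approximation of Lipschitz functions suffers from the curse of dimensionality. Hsu et al. (2021) showed that mean-square approximation on the solid cube does not. For fixed $L/\epsilon$, every $L$-Lipschitz function is within $\epsilon$ of a combination of $d^{O(L^2/\epsilon^2)}$ random ReLUs.

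Their approximator need not share the smoothness of its target: the construction bounds its Lipschitz constant only by $L\,d^{O(L^2/\epsilon^2)}$. A guarantee of robustness to input perturbations is therefore lost when the target is replaced by the network. One might hope to recover it by widening the network polynomially, or by training the bottom layer. Indeed, over Gaussian space, Lipschitz approximators with polynomial-size descriptions do exist (Lange et al., 2026).

### 1.2 Our results

We study the following question.

> *How wide must a two-layer ReLU network be to approximate a Lipschitz function in $L_2$ while being Lipschitz itself?*

Throughout, $L/\epsilon$ is fixed and $d\to\infty$.

**Theorem 1 (Informal upper-bound).** *There is $\kappa=\kappa(L/\epsilon)>0$ such that, for any $L$-Lipschitz $f$, with high probability the span of $\exp(d^{1-\kappa})$ random ReLUs contains an $L$-Lipschitz $\epsilon$-approximator of $f$.*

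**Theorem 2 (Informal lower-bound).** *For every $\gamma<1$ and all sufficiently large $L/\epsilon$, there is an $L$-Lipschitz $f$ such that every two-layer ReLU network of width $\exp(d^{\gamma})$ that $\epsilon$-approximates $f$ has Lipschitz constant $L\,d^{\Omega_\gamma(L^2/\epsilon^2)}$.*

| Lipschitz constant of network | Width needed | Width sufficient | Source |
|---|---|---|---|
| unrestricted | $d^{\Omega(L^2/\epsilon^2)}$ | $d^{O(L^2/\epsilon^2)}$ | Hsu et al. |
| $\le Ld$ | $\exp(d^{1-6(\epsilon/L)^{2/5}})$ | $\exp(d^{1-c(\epsilon/L)^2})$ | Thms. 10, 5(b) |
| $\le L$ | $\exp(d^{1-6(\epsilon/L)^{2/5}})$ | $\exp(d^{1-\kappa})$, $\kappa=2^{-C(L/\epsilon)^8}$ | Thms. 10, 5(a) |

*Table 1: Worst-case width of random ReLU networks for $L$-Lipschitz targets, with $\epsilon/L$ small. The constants $c,C$ are absolute.*

**Discussion.** Raising the width from polynomial to $\exp(d^{0.99})$, and training every weight, leaves the best guaranteed Lipschitz constant at $L\,d^{\Theta(L^2/\epsilon^2)}$. At a width that is still subexponential, it falls to exactly $L$. Thus the exponent $\log\log(\text{width})/\log d$ stays bounded away from one for each $\epsilon$, and tends to one as $\epsilon\to0$.

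We do not determine the rate of this convergence. It is polynomial in $\epsilon/L$ in the second row of Table 1, but a large gap remains in the third. Our hard function involves a random orthogonal matrix, and we make no attempt to optimize how large $d$ must be.

### 1.3 Our techniques

**Upper-bounds.** It suffices to find a Lipschitz approximator whose Fourier coefficients have subexponential absolute sum. We start from a low-degree approximator and clip it. The main lemma says that a clipped constant-degree polynomial, evaluated with a little noise, has a *uniform* approximator with subexponential coefficient sum. A slowly varying cutoff then removes the region where the gradient is too large.

**Lower-bounds.** The dimension argument of Hsu et al. cannot suffice, since a space of polynomial dimension approximates all the targets. We instead show that a narrow Lipschitz network behaves like a *bounded* polynomial of degree about $\log(\text{width})$. We then construct a constant-degree polynomial that is almost orthogonal to every bounded polynomial of degree $d^\gamma$. The construction alternates coordinatewise fourth powers with rotations. Each round turns a bounded competitor of degree $\rho d$ into one of degree $O(\rho^{4/3}d)$.

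### 1.4 Related work

**Upper-bounds.** Bach (2017) gives uniform approximation bounds that are exponential in $d$. Bizeul and Klartag (2025) and Zhu and Ren (2026) study $L_2$ approximation under log-concave and product measures, with no Lipschitz constraint on the approximator.

The closest work is that of Lange et al. (2026), who learn Lipschitz functions properly over Gaussian space. Their hypotheses are not two-layer networks. Our Lemma 8 shares two ingredients with their correction procedure: an exponentially small gradient defect, and the slow variation of Gaussian averages (Bakry and Ledoux, 1996; Salman et al., 2019).

**Lower-bounds.** Laws of robustness (Bubeck et al., 2021; Bubeck and Sellke, 2021; Shmalo, 2026) relate size to Lipschitz constant for networks that fit noisy labels. Our target is noiseless and Lipschitz. The normal form for networks in Section 4.3 also appears in Shmalo's work. The exponential separations of Safran et al. (2025) and Zhu and Ren (2026) use input distributions under which approximation itself is hard. In our setting approximation is easy, and all of the cost comes from the constraint.

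Oleszkiewicz (2017) and Eskenazis and Zhang (2023) bound the correlation between a low-degree polynomial in $n$ variables and bounded polynomials of degree $D$. Their estimates become trivial for $D\gg\sqrt n$, while Proposition 13 reaches $D=n^\gamma$ for every $\gamma<1$. Iterating a degree amplification step is an idea of Bun and Thaler (2017), who used it for uniform approximation. Evaluating bounded multilinear polynomials at rotated Gaussians follows Raz and Tal (2019) and Tal (2020). Our passage from dimension to Fourier $\ell_1$ norm is the standard one for XOR functions (Lee and Shraibman, 2009).

## 2 Preliminaries

### 2.1 Notations

Let $\Omega=[-1,1]^d$. For functions on $\Omega$, the symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure, and $\mathrm{Lip}$ is the Euclidean Lipschitz constant. We write $|\cdot|$ for the Euclidean norm and $\mathbf g$ for a standard Gaussian vector. Asymptotic notation may depend on parameters declared fixed, but never on the target.

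In the upper-bounds, functions on $\Omega$ are extended to $\mathbb R^d$ by repeated reflection in the faces. This preserves Lipschitz constants and gives a Fourier series
$$F(x)=\sum_{K\in\mathbb Z^d}\hat F(K)e^{i\pi K\cdot x/2}.$$
Equivalently, $F$ expands in the orthogonal basis $\prod_i\cos(\pi K_i(x_i+1)/2)$, $K\in\mathbb N^d$.

The norm $\|F\|_A=\sum_K|\hat F(K)|$ is submultiplicative. The operator $S_\eta F(x)=\mathbb E F(x+\eta\mathbf g)$ preserves the reflection symmetry and multiplies $\hat F(K)$ by $e^{-\pi^2\eta^2|K|^2/8}\le e^{-\eta^2|K|^2}$.

**Fact 3.**

1. $\operatorname{Var}F\le\sum_K|K|^2|\hat F(K)|^2\le\|\nabla F\|_2^2$.
2. $\|S_\eta F-F\|_2\le\eta\,\mathrm{Lip}F$, $\ \|\nabla S_\eta F\|_2\le\|F\|_2/\eta$, and $\|\partial_iS_\eta F\|_A\le\|F\|_A/\eta$.
3. $|\nabla S_\eta F|\le\|F\|_\infty/\eta$. If $0\le F\le1$ and $B=S_\eta F$, then $|\nabla B|\le B\sqrt{2\ln(1/B)}/\eta$.

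*Proof.* The first two parts follow frequency by frequency. For a unit vector $u$, we have $\eta\,u\cdot\nabla S_\eta F(x)=\mathbb E[F(x+\eta\mathbf g)\,u\cdot\mathbf g]$, which gives the first claim of part 3. Jensen's inequality with density $F(x+\eta\mathbf g)/B(x)$ gives $\exp(t\eta\,u\cdot\nabla B/B)\le e^{t^2/2}/B$. Optimize over $t$. ∎

### 2.2 Random ReLU networks

A network of width $r$ is a function $\sum_{i\le r}a_i\,\mathrm{ReLU}(w_i\cdot x-b_i)$. For $k\ge1$ let $Q_{k,d}$ count the $K\in\mathbb Z^d$ with $|K|\le k$. Since $\sum_i|K_i|\le|K|^2$, we have $Q_{k,d}\le(2d+1)^{k^2}$.

We use the distribution $\mathcal D_k$ of Hsu et al. Its bias $\mathbf b$ is uniform on $[-2\sqrt d,2\sqrt d]$. Independently, $\mathbf w=K/|K|$ for a uniformly random lattice point with $|K|\le k$, and $\mathbf w=\vec1/\sqrt d$ if $K=0$.

**Fact 4 (Hsu et al., 2021, Appendix B.2).** *Let $P(x)=\sum_{|K|\le k}c_Ke^{i\pi K\cdot x/2}$ be real-valued. Then on $\Omega$,*
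$$P(x)=\mathbb E_{\mathcal D_k}\big[H(\mathbf b,\mathbf w)\,\mathrm{ReLU}(\mathbf w\cdot x-\mathbf b)\big]$$
*for some $H$ with $|H|\le C\sqrt d\,k^2Q_{k,d}\max_K|c_K|$, where $C$ is absolute.*

## 3 Upper-bounds for Lipschitz networks

**Theorem 5 (Formal version of Theorem 1).** *There is an absolute constant $C$ with the following property. Fix $L/\epsilon\ge2$, and let either*

*(a) $\gamma=1-2^{-C(L/\epsilon)^8}$ and $\Lambda=L$; or*

*(b) $\gamma\in(0,1)$ be any fixed number and $\Lambda=L\,d^{C(1-\gamma)L^2/\epsilon^2}$.*

*For all large $d$ there is $k$ such that the following holds whenever $\mathrm{Lip}f\le L$, $|\mathbb Ef|\le L$ and $\delta\in(0,1/2]$. With probability at least $1-\delta$, the span of $r\ge\exp(d^\gamma)\ln(1/\delta)$ independent features from $\mathcal D_k$ contains $h$ with $\|h-f\|_2\le\epsilon$ and $\mathrm{Lip}\,h\le\Lambda$.*

The proof uses four lemmas, which are proved in Appendix A.

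### 3.1 Lipschitz approximators with small Fourier norm

The first lemma requires no bound on the coefficients of $T$.

**Lemma 6.** *Fix an integer $J\ge1$, a number $\tau\in(0,1]$, and a continuous, compactly supported, piecewise linear $\sigma:\mathbb R\to\mathbb R$. Let $T:(\mathbb R^N)^J\to\mathbb R$ be affine in each of its $J$ arguments. There is a real polynomial $P$ on $\mathbb R^N$, with absolute coefficient sum at most $\exp(N^{1-2^{-J}+o(1)})$, such that*
$$\sup_{z\in[-1,1]^N}\big|P(z)-\mathbb E\,\sigma\big(T(z+\tau\mathbf g_1,\dots,z+\tau\mathbf g_J)\big)\big|=O(1/N).$$
*Here the $\mathbf g_a$ are independent, and both bounds are uniform in $T$.*

**Lemma 7 (Bounded approximation).** *Fix $\eta\in(0,1/2]$ and an integer $J\ge1$. For large $d$, every 1-Lipschitz $f$ of mean zero admits a 1-Lipschitz $f_0$ and a function $F$ with*
$$\|f_0-f\|_2\le2\eta,\quad\|F-f_0\|_2\le3e^{-\eta^2J},\quad\|F\|_\infty\le2/\eta,\quad\|F\|_A\le\exp(d^{1-2^{-J}+o(1)}).$$

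**Lemma 8 (Restoring the Lipschitz constant).** *Let $\eta\in(0,1/2]$. Suppose $\mathrm{Lip}f_0\le1$, $\|F\|_\infty\le2/\eta$ and $\|F-f_0\|_2\le e^{-5\eta^{-6}}$. Then there is $F^*$ with*
$$\mathrm{Lip}F^*\le1+8\eta,\qquad\|F^*-f_0\|_2\le7\eta,\qquad\|F^*\|_A\le(2d+\|F\|_A)^{C(\eta)}.$$

### 3.2 From Fourier series to random ReLUs

**Lemma 9.** *Fix $0<\gamma'<\gamma<1$ and $\eta>0$, and let $k=d^{(\gamma+\gamma')/4}$. Suppose $\|F\|_A\le\exp(O(d^{\gamma'}))$, $\delta\in(0,1/2]$, and $d$ is large. With probability at least $1-\delta$, the span of $r\ge\exp(d^\gamma)\ln(1/\delta)$ features from $\mathcal D_k$ contains $h$ with*
$$\|h-S_\eta F\|_\infty+\mathrm{Lip}(h-S_\eta F)\le1/d.$$

### 3.3 Proof of Theorem 5

By scaling, take $L=1$.

**(a)** Let $\eta=\epsilon/25$ and $J=\lceil6\eta^{-8}\rceil$, so that $3e^{-\eta^2J}\le e^{-5\eta^{-6}}$. Apply Lemmas 7 and 8 to $f-\mathbb Ef$, and put
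$$G=\mathbb Ef+\frac{F^*}{1+9\eta}.$$
Since $\operatorname{Var}f\le1$, we have $\|G-f\|_2\le18\eta$. Hence
$$\|S_\eta G-f\|_2\le19\eta<\epsilon,\qquad\mathrm{Lip}(S_\eta G)\le\frac{1+8\eta}{1+9\eta}<1.$$
Apply Lemma 9 to $G$ with $\gamma'=1-2^{-J-1}$, which is less than $\gamma$ if $C$ is large.

**(b)** Let $J=\lceil16/\epsilon^2\rceil$. Choose $\gamma'\in(0,\gamma)$ with $1-\gamma'\le2(1-\gamma)$, and set $\rho=d^{\gamma'-1}$. Lagrange interpolation at the nodes $t_a=a\rho/J$, $0\le a\le J$, gives weights $c_a$ with
$$\sum_ac_at_a^j=1\quad(0\le j\le J),\qquad\sum_a|c_a|=O(\rho^{-J}).$$
Let $E_If$ be the conditional expectation of $f$ given the coordinates in $I$. Let $\mathbf I_a$ contain each coordinate independently with probability $t_a$. Define
$$F=\sum_ac_a\,\mathbb E\big[\mathbf 1\{|\mathbf I_a|\le2\rho d\}\,E_{\mathbf I_a}f\big].$$
Each $E_If$ is 1-Lipschitz, so $\mathrm{Lip}F=O(d^{2J(1-\gamma)})$.

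Each indicator vanishes with probability at most $e^{-\rho d/3}$, so removing the indicators changes $F$ by $o(1)$ in $L_2$. Without them, a basis function involving $j$ coordinates is multiplied by $\sum_ac_at_a^j$. This is $1$ for $j\le J$ and $O(\rho)$ for $j>J$. By Fact 3,
$$\|F-f\|_2\le J^{-1/2}+o(1)\le\epsilon/4+o(1).$$

Take $\eta=\epsilon/4$. Since $\|f\|_2\le2$, we have $\|S_\eta E_If\|_A\le2(\sum_{m\in\mathbb Z}e^{-\eta^2m^2})^{|I|}$. Thus $\|S_\eta F\|_A\le\exp(O(d^{\gamma'}))$. Apply Lemma 9 to $S_\eta F$, noting that $\|S_\eta S_\eta F-f\|_2\le3\epsilon/4+o(1)$. ∎

## 4 Lower-bounds for Lipschitz networks

**Theorem 10 (Formal version of Theorem 2).** *Fix $\gamma\in(0,1)$ and $L,\epsilon>0$ with*
$$\beta:=(1-\gamma)^5\Big(\frac{L}{60\epsilon}\Big)^2\ge1.$$
*For all large $d$ there is $f$ with $\mathrm{Lip}f\le L$ and $\|f\|_\infty\le L$ such that the following hold.*

*(a) If $h$ is an affine function plus a network of width at most $\exp(d^\gamma)$, and $\|h-f\|_2\le\epsilon$, then $\mathrm{Lip}\,h>Ld^{\beta-1}$.*

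*(b) Let $\mathbf V\subset L_2(\Omega)$ be a random subspace of dimension at most $\exp(d^\gamma)$ whose law is invariant under permutations of the coordinates. With probability at least $1-\exp(-d^\gamma)$, every $h\in\mathbf V$ with $\|h-f\|_2\le\epsilon$ has both $\mathrm{Lip}\,h>Ld^{\beta-1}$ and $\|h\|_\infty>Ld^{\beta-1}$.*

Taking $1-\gamma=6(\epsilon/L)^{2/5}$ gives $\beta>2$, and hence the lower-bounds in Table 1.

### 4.1 A polynomial that bounded polynomials cannot detect

For polynomials on $\mathbb R^n$, let $\|P\|_\infty$ be the maximum of $|P|$ on $[-1,1]^n$. We use the Fischer inner product
$$[P,Q]=\sum_\alpha\alpha!\,P_\alpha Q_\alpha=(Q(\partial)P)(0).$$
It is invariant under orthogonal changes of variables. On multilinear polynomials it agrees with the inner product of $L_2(\{-1,1\}^n)$. The next two lemmas are proved in Appendix B.

**Lemma 11 (Growth).** *Let $G$ be multilinear of degree at most $D$, with $\|G\|_\infty\le1$. For real $x$, $|G(x)|\le\prod_i\max(1,|x_i|)$. If $w\in\mathbb C^n$ satisfies $|w_i|\le s\le1/2$ for all $i$ outside a set $I$, then*
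$$|G(w)|\le e^{2Ds}\prod_{i\in I}(1+|w_i|).$$

**Lemma 12 (Degree reduction).** *Fix $J\ge1$ and let $n$ be large. For every homogeneous multilinear $q$ of degree $J$, there is a homogeneous multilinear $q^+$ of degree $4J$ with $[q^+,q^+]\ge[q,q]$ and the following property. For every integer $1\le D\le n$ and multilinear $G$ of degree at most $D$, there is a multilinear $G'$ with*
$$\deg G'\le\max(J,\,14D^{4/3}n^{-1/3}),\quad\|G'\|_\infty\le C\|G\|_\infty,\quad[G,q^+]=(\ln n)^{8J}[G',q].$$
*The constant $C$ is absolute.*

**Proposition 13.** *Fix integers $m\ge1$ and $\ell\ge0$, and let $\gamma_\ell=1-(3/4)^{\ell+1}$. For all large $n$ there is a homogeneous multilinear $q$ of degree $m4^\ell$, with $[q,q]=1$, such that every multilinear $G$ of degree $O(n^{\gamma_\ell})$ satisfies*
$$|[G,q]|\le n^{-m/4+o(1)}\|G\|_\infty.$$

*Proof.* For $\ell=0$ take $q=\binom nm^{-1/2}\sum_{|S|=m}y^S$. Then $\binom nm^{1/2}[G,q]$ is the coefficient of $t^m$ in $G(t\vec1)$. Suppose $\deg G\le D$, where $1\le D=O(n^{1/4})$. Lemma 11 and Cauchy's estimate on $|t|=1/(2D)$ bound this coefficient by $e(2D)^m\|G\|_\infty$, which proves the claim.

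For the inductive step, replace $q$ by $q^+$, normalized. Since $\frac43\gamma_{\ell+1}-\frac13=\gamma_\ell$, the inductive hypothesis applies to $G'$. ∎

### 4.2 The hard function

Take $L=1$ and $m=\lfloor4\beta\rfloor$. Let $\ell\ge0$ be least with $\gamma_\ell\ge\gamma$. Then $(3/4)^\ell>1-\gamma$. Since $(4/3)^5>4$, we obtain
$$J:=m4^\ell\le(30\epsilon)^{-2}.$$
Let $B=9^J$ and $n=\lfloor d/(2B)\rfloor$, and take $q$ from Proposition 13. Define
$$s_j(x)=\sin(\pi(x_{2j-1}-x_{2j}))\quad(j\le nB),\qquad s_S=\prod_{j\in S}s_j.$$
Split the $s_j$ into $B$ blocks of size $n$. Let $\Phi_b$ be $q$ evaluated at the variables $\sqrt2s_j$ of block $b$, and let $\Psi=B^{-1/2}\sum_b\Phi_b$. Then $\mathbb E\Psi=0$ and $\|\Psi\|_2=1$.

The variables $\sqrt2s_j$ are independent and symmetric, with variance one and fourth moment at most $9$. Bonami's lemma (O'Donnell, 2014, Section 9.1) therefore gives $\mathbb E\Phi_b^4\le9^J$. So $\mathbb E\Psi^4\le4$, and Hölder's inequality gives $\|\Psi\|_1\ge1/2$.

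Regard $\Psi$ as a 2-periodic function on $\mathbb R^d$, and set
$$f(x)=\tau\,\mathbb E\operatorname{sign}\Psi(x+\tau\mathbf g),\qquad\tau=\frac1{\pi\sqrt{2J}}.$$
Then $|f|\le1$, and $\mathrm{Lip}f\le1$ as in Fact 3. Every frequency of $\Psi$ has length $1/\tau$, so
$$\langle f,\Psi\rangle=\tau e^{-1/2}\|\Psi\|_1\ge\frac1{15\sqrt J}\ge2\epsilon.$$
Consequently,
$$\|h-f\|_2\le\epsilon\quad\Longrightarrow\quad\langle h,\Psi\rangle\ge\epsilon.\tag{1}$$

Define the seminorm $\|h\|_*=\sum_{S\subseteq[nB]}|\langle h,s_S\rangle|$, and put $M=4d^{\beta-1/2}$.

**Lemma 14.** *If $\|h\|_\infty\le M$ and $\|h\|_*\le Me^{2d^\gamma}$, then $\langle h,\Psi\rangle=o(1)$.*

*Proof.* With $j$ and $S$ ranging over block $b$, consider
$$\mathbb E\Big[h\prod_j(1+y_js_j/2)\Big]=\sum_S2^{-|S|}\langle h,s_S\rangle\,y^S.$$
For $y\in[-1,1]^n$ the product is a probability density, so this polynomial is bounded by $M$. Its terms of degree above $3d^\gamma$ contribute at most $M$. The remaining terms form a polynomial $G$ with $\|G\|_\infty\le2M$. By Proposition 13,
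$$|\langle h,\Phi_b\rangle|=2^{3J/2}|[G,q]|\le Md^{-m/4+o(1)}.$$
This is $o(1)$ because $m/4>\beta-1/4$. Sum over the $B$ blocks. ∎

### 4.3 Proof of Theorem 10

**(a)** Suppose $h$ has width $r\le\exp(d^\gamma)$ and $\Lambda:=\mathrm{Lip}\,h\le d^{\beta-1}$. Using $\mathrm{ReLU}(t)=(t+|t|)/2$ and merging units, write, on $\Omega$,
$$h(x)-h(0)=v\cdot x+\sum_ia_i\big(|w_i\cdot x-b_i|-|b_i|\big).$$
Here there are at most $r$ terms, $|w_i|=1$, and the hyperplanes are distinct and meet the interior of $\Omega$. In particular $|b_i|\le\sqrt d$. At a generic point of the $i$th hyperplane the gradient jumps by $2a_iw_i$. Hence $|a_i|\le\Lambda$, and then $|v|\le(r+1)\Lambda$.

We claim that $\|e^{i\xi\cdot x}\|_*\le1$ for every real $\xi$. The seminorm factors over pairs of coordinates, and unused coordinates contribute at most one. For a given pair, let $(c_0,c_1,c_2)$ and $(c_0',c_1',c_2')$ be the inner products of the two univariate exponentials with $1,\sqrt2\sin\pi t,\sqrt2\cos\pi t$. The pair contributes
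$$|c_0c_0'|+\tfrac12|c_1c_2'-c_2c_1'|\le1,$$
by the Cauchy–Schwarz and Bessel inequalities. This proves the claim.

The Fourier series of $|t|$ on $[-2\sqrt d,2\sqrt d]$ has absolute coefficient sum $2\sqrt d$. So each bracket above has seminorm at most $3\sqrt d$. The same holds for $u\cdot x=|u\cdot x+\sqrt d|-\sqrt d$ when $|u|=1$. Therefore
$$\|h-h(0)\|_*\le3(2r+1)\Lambda\sqrt d,\qquad\|h-h(0)\|_\infty\le\Lambda\sqrt d.$$
Lemma 14 and $\mathbb E\Psi=0$ give $\langle h,\Psi\rangle=o(1)$. By (1), $h$ is not an $\epsilon$-approximator.

**(b)** Call a subspace *good* if it contains $h$ with $\|h-f\|_2\le\epsilon$ and $\|h\|_\infty\le M$. An $\epsilon$-approximator with $\mathrm{Lip}\,h\le d^{\beta-1}$ has $\|h\|_\infty\le2+2d^{\beta-1/2}\le M$. It thus suffices to show that $\mathbf V$ is good with probability less than $e^{-d^\gamma}$. Suppose otherwise.

For $t\in\{-1,1\}^{nB}$, let $\pi_t$ swap $x_{2j-1}$ and $x_{2j}$ whenever $t_j=-1$. Then $s_S\circ\pi_t=t^Ss_S$. By invariance and averaging, there is a fixed $V$ of dimension $r\le e^{d^\gamma}$ such that $V\circ\pi_t$ is good for a fraction $p\ge e^{-d^\gamma}$ of all $t$.

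For those $t$ choose a witness $v_t\circ\pi_t$ with $v_t\in V$, and put $v_t=0$ otherwise. By convexity, $\bar h=p^{-1}\mathbb E_t[v_t\circ\pi_t]$ satisfies $\|\bar h-f\|_2\le\epsilon$ and $\|\bar h\|_\infty\le M$.

Write $v_t=\sum_{a\le r}c_a(t)e_a$ in an orthonormal basis of $V$. The $s_S$ are orthogonal with norm at most one. By Cauchy–Schwarz, Parseval and Bessel,
$$\|\bar h\|_*\le\frac1p\sum_a\sum_S\big|\mathbb E_t[c_a(t)t^S]\big|\,|\langle e_a,s_S\rangle|\le\frac1p\sum_a(\mathbb E_tc_a^2)^{1/2}\le\frac{\sqrt r\,M}{p}.$$
Lemma 14 now contradicts (1). ∎

## Appendix A. Supporting lemmas for the upper-bounds

### A.1 Proof of Lemma 6

We replace each Gaussian by a signed measure that depends polynomially on its center.

**One Gaussian.** Let $1\le j\le N$ and $n=\lceil74\sqrt{Nj}/\tau\rceil$, so $n\ge j$. We construct real signed measures $\mu_z=\sum_\alpha z^\alpha\mu_\alpha$ on $\mathbb R^N$ with
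$$\sum_\alpha\|\mu_\alpha\|_{TV}\le M(j):=(9(N+1)/\tau)^n$$
such that, for all $z\in[-1,1]^N$ and $v\in\mathbb R^N$,
$$\Big|\int e^{iv\cdot\xi}\,d\mu_z(\xi)-e^{iv\cdot z-\tau^2|v|^2/2}\Big|\le2e^{-j}.\tag{2}$$

Put $u=\tau^2|v|^2/(25j)$ and
$$\chi(v)=\sum_{l=n}^{2n}\binom{2n}{l}e^{-lu}(1-e^{-u})^{2n-l}.$$
This is a binomial tail probability, so
$$0\le\chi\le1,\qquad\chi\le(4e^{-u})^n,\qquad1-\chi\le(4u)^n.$$
Since $e^{-u}$ is a Gaussian characteristic function, $\chi$ is the transform of a real measure of total variation at most $9^n$.

For $\alpha$ of total degree less than $n$, let $\mu_\alpha$ have transform $\chi(v)e^{-\tau^2|v|^2/2}(iv)^\alpha/\alpha!$. By the norms of the Hermite polynomials, the $\alpha$th derivative of the $N(0,\tau^2I)$ density has $L_1$ norm at most $\tau^{-n}\sqrt{\alpha!}$. There are at most $(N+1)^n$ such indices, so the total variation bound holds.

By Taylor's theorem, the left side of (2) is at most
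$$e^{-25ju/2}(1-\chi)+\chi\,\frac{|v\cdot z|^n}{n!}.$$
The first term is at most $e^{-n}$ if $u\le1/(4e)$, and at most $e^{-j}$ otherwise. For the second, use $|v\cdot z|\le5\sqrt{Nju}/\tau$, $n!\ge(n/e)^n$ and $\sqrt u\,e^{-u}\le1/2$. They bound it by $(10e\sqrt{Nj}/(\tau n))^n\le e^{-n}$. This proves (2).

**All $J$ Gaussians.** Define $j_a=\ln N+\sum_{b<a}\ln M(j_b)$ for $a\le J$. By induction,
$$j_a=N^{1-2^{1-a}+o(1)}\le N,\qquad\ln M(j_a)=N^{1-2^{-a}+o(1)}.$$
Let $\mu^a_z$ be the measure constructed for $j_a$, and set
$$P(z)=\int\sigma(T)\,d(\mu_z^1\otimes\dots\otimes\mu_z^J).$$
This is a real polynomial with absolute coefficient sum at most $\|\sigma\|_\infty\prod_aM(j_a)$.

For $\omega\in\mathbb R$, replace the Gaussians in $\mathbb Ee^{i\omega T}$ by these measures, in the order $a=1,\dots,J$. At step $a$, the phase is affine in the $a$th argument, the earlier measures have total variation at most $M(j_b)$, and the later ones are probability measures. By (2), the error in this step is at most
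$$2e^{-j_a}\prod_{b<a}M(j_b)=2/N.$$
The Fourier transform of $\sigma$ is integrable, so integrating over $\omega$ finishes the proof. ∎

### A.2 Proof of Lemma 7

Fact 3, applied to $f$ and $f^2$, gives $\mathbb Ef^2\le1$ and $\mathbb Ef^4\le5$. Clipping $f$ to $[-1/\eta,1/\eta]$ changes it pointwise by at most $\eta f^2/4$, hence by at most $\eta$ in $L_2$. Let $f_0$ be $S_\eta$ applied to the clipped function. Then $\mathrm{Lip}f_0\le1$, $|f_0|\le1/\eta$ and $\|f_0-f\|_2\le2\eta$.

Let $p$ keep the frequencies of $f_0$ with $|K|^2\le J$. Then $\|p\|_2\le1$ and $\|p-f_0\|_2\le e^{-\eta^2J}$. Introduce the $N=Jd$ functions $z_{i,l}(x)=\cos(\pi l(x_i+1)/2)$, $l\in[J]$, and write
$$p=\sum_Kc_K\prod_{i:K_i\ne0}z_{i,K_i}.$$
Each monomial has at most $J$ factors. Define $T$ by reading the $a$th factor of each monomial from the $a$th argument, and let
$$\mathbf T=T(z(\mathbf x)+\tau\mathbf g_1,\dots,z(\mathbf x)+\tau\mathbf g_J),$$
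with $\mathbf x$ uniform on $\Omega$. Then $\mathbb E[\mathbf T\mid\mathbf x]=p(\mathbf x)$.

Distinct monomials of $\mathbf T$ are orthogonal. Indeed, factors belonging to different $i$ are independent, and the factors at an index with $K_i\ne K_i'$ are orthogonal. The noise raises the second moment of each factor from $1/2$ to $1/2+\tau^2$. Hence
$$\mathbb E(\mathbf T-p(\mathbf x))^2\le(1+2\tau^2)^J-1.$$
Fix $\tau$ so that this is at most $e^{-2\eta^2J}$.

Choose a compactly supported, piecewise linear, 1-Lipschitz $\sigma$ with $|\sigma|\le1/\eta$ and $\sigma(t)=t$ for $|t|\le1/\eta$. Since $\sigma(f_0)=f_0$, the function $\mathbb E[\sigma(\mathbf T)\mid\mathbf x]$ is within $2e^{-\eta^2J}$ of $f_0$ in $L_2$. Take $F(x)=P(z(x))$ with $P$ from Lemma 6. It is uniformly within $O(1/d)$ of that function, and the bound on $\|F\|_A$ follows from $\|z_{i,l}\|_A=1$. ∎

### A.3 Proof of Lemma 8

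Put $\zeta=e^{-5\eta^{-6}}$, $F_1=S_\eta F$ and $F_2=S_\eta F_1$. By Fact 3, $|\nabla F_1|\le2/\eta^2$ and $\|\nabla F_1-\nabla S_\eta f_0\|_2\le\zeta/\eta$. Therefore
$$\Pr[\,|\nabla F_1|>1+\eta\,]\le\zeta^2/\eta^4.$$
Choose a polynomial $\phi:[0,4/\eta^4]\to[0,1]$ that is at most $\zeta^2$ on $[0,(1+\eta)^2]$ and at least $1/2$ on $[(1+2\eta)^2,4/\eta^4]$. Let $B=S_\eta[\phi(|\nabla F_1|^2)]$. Then
$$\mathbb EB\le2\zeta^2/\eta^4,\qquad|\nabla F_2|\le S_\eta|\nabla F_1|\le1+2\eta+4B/\eta^2.$$

Let $b_1=e^{-9\eta^{-6}}$. There is a polynomial $\theta:[0,1]\to[0,1]$ with
$$b\,\theta(b)\le\eta^3,\qquad|\theta'(b)|\,b\sqrt{2\ln(1/b)}\le\eta^3,\qquad\theta\ge1-\eta^2\text{ on }[0,b_1].$$
To see this, take a smooth $\omega$ with $0\le\omega'\le1$, equal to $0$ on $[0,1]$ and to $1$ on $[3,\infty)$. The function $\omega(\eta^3\sqrt{\ln(1/b)})$ is $C^1$ on $[0,1]$ and satisfies all three inequalities with slack. Its Bernstein polynomials take values in $[0,1]$ and converge to it in $C^1$.

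Set $F^*=F_2\,\theta(B)$. By Fact 3, at every point,
$$|\nabla F^*|\le(1+2\eta)+4\eta+\frac2\eta\cdot\frac{\eta^3}{\eta}=1+8\eta.$$
Markov's inequality gives $\Pr[B>b_1]\le2\eta^{-4}e^{-\eta^{-6}}\le\eta^4$. So $\|1-\theta(B)\|_2\le2\eta^2$ and $\|F^*-F_2\|_2\le4\eta$. Also $\|F_2-f_0\|_2\le\zeta+2\eta\le3\eta$.

Finally, $\||\nabla F_1|^2\|_A\le d\|F\|_A^2/\eta^2$, and $\phi,\theta$ depend only on $\eta$. Submultiplicativity gives the bound on $\|F^*\|_A$. ∎

### A.4 Proof of Lemma 9

Let $P$ keep the frequencies of $S_\eta F$ with $|K|\le k$. Since $k^2\gg d^{\gamma'}$,
$$\|P-S_\eta F\|_\infty+\mathrm{Lip}(P-S_\eta F)\le\|F\|_A\sup_{t\ge k}(1+2t)e^{-\eta^2t^2}\le\frac1{2d}.$$
Take $H$ from Fact 4. Both $Q=Q_{k,d}$ and $H_{\max}=\sup|H|$ are at most $\exp(o(d^\gamma))$. Let
$$h(x)=\frac1r\sum_iH(\mathbf b_i,\mathbf w_i)\,\mathrm{ReLU}(\mathbf w_i\cdot x-\mathbf b_i).$$
For each of the at most $Q$ directions $w$, let $Z_w(t)$ be $\frac1r\sum_iH(\mathbf b_i,\mathbf w_i)\mathbf 1\{\mathbf w_i=w,\ \mathbf b_i\le t\}$ minus its expectation. On $\Omega$,
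$$h(x)-P(x)=\sum_w\int_{-2\sqrt d}^{w\cdot x}Z_w(t)\,dt.$$
With $\Delta=\sum_w\sup_t|Z_w(t)|$, this gives $\mathrm{Lip}(h-P)\le\Delta$ and $\|h-P\|_\infty\le3\sqrt d\,\Delta$.

Symmetrize, sort the biases, and apply Doob's $L_2$ maximal inequality to obtain $\mathbb E\sup_t|Z_w|\le4H_{\max}/\sqrt r$. Changing one sample changes $\Delta$ by at most $2H_{\max}/r$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\Delta\le\big(4Q+\sqrt{2\ln(1/\delta)}\big)H_{\max}/\sqrt r\le e^{-d^\gamma/3}.\qquad∎$$

## Appendix B. Supporting lemmas for the lower-bounds

### B.1 Proof of Lemma 11

Interpolating coordinate $i$ from the values $\pm1$ costs a factor $(|1+w_i|+|1-w_i|)/2$. This equals $\max(1,|w_i|)$ for real $w_i$, and is always at most $1+|w_i|$. This proves the first claim and reduces the second to $I=\emptyset$, where we may assume $s>0$.

Write $w=u+iv$. The polynomial $p(t)=G(u+tv/(2s))$ has degree at most $D$ and is bounded by one on $[-1,1]$. Bernstein's inequality gives $|p(iy)|\le(y+\sqrt{1+y^2})^D\le e^{Dy}$ for $y\ge0$. Take $y=2s$. ∎

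### B.2 Proof of Lemma 12

Let $\lambda=\ln n$.

**Step 1: the rotation.** There is an orthogonal $U$ all of whose $j\times j$ submatrices, for all $j$, have operator norm at most $\lambda\sqrt{j/n}$.

Indeed, for Haar-distributed $U$ and unit vectors $a,b$, we have $\Pr[|a^\top Ub|>t]\le2e^{-nt^2/2}$. The norm of a submatrix is at most twice the maximum of its bilinear form over two $1/4$-nets, each of size at most $9^j$. So the failure probability is at most $2\sum_{j\ge1}(81n^2e^{-\lambda^2/8})^j<1$.

**Step 2: the polynomial $q^+$.** Put $Q(z)=q(z_1^4,\dots,z_n^4)$ and $W(x)=Q(U^\top x)$. Let $q^+$ be the multilinear part of $W$. In this step $\|\cdot\|$ is the Fischer norm, so $\|W\|^2=\|Q\|^2=24^J\|q\|^2$.

The polynomials $\partial_a\partial_bQ$ are orthogonal for distinct multisets $\{a,b\}$, because their exponents differ modulo 4. Since $|U_{ia}|\le\lambda/\sqrt n$,
$$\|\partial_i^2W\|^2=\Big\|\sum_{a,b}U_{ia}U_{ib}\,\partial_a\partial_bQ\Big\|^2\le\frac{2\lambda^4}{n^2}\sum_{a,b}\|\partial_a\partial_bQ\|^2\le\frac{32J^2\lambda^4}{n^2}\|Q\|^2.$$
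On the other hand,
$$\sum_i\|\partial_i^2W\|^2=\sum_\alpha\alpha!\,W_\alpha^2\sum_i\alpha_i(\alpha_i-1)\ge2\|W-q^+\|^2.$$
Thus $\|q^+\|^2\ge(1-16J^2\lambda^4/n)\,24^J\|q\|^2\ge\|q\|^2$.

**Step 3: the new competitor.** Assume $\|G\|_\infty\le1$. Put $\tilde G(z)=G(Uz/\lambda)$ and $\partial_S^4=\prod_{a\in S}\partial_a^4$. Define
$$\Gamma(y)=\sum_{S\subseteq[n]}\lambda^{-4|S|}\,\partial_S^4\tilde G(0)\,y^S.$$
By homogeneity and orthogonal invariance,
$$[\Gamma,q]=\lambda^{-4J}[\tilde G,Q]=\lambda^{-8J}[G,W]=\lambda^{-8J}[G,q^+].\tag{3}$$

**Step 4: $\Gamma$ is bounded.** Multilinear polynomials are harmonic, so $\tilde G$ and its derivatives are harmonic. Their Gaussian means therefore equal their values at zero. With $\mathrm{He}_4(t)=t^4-6t^2+3$, Gaussian integration by parts gives
$$\Gamma(y)=\mathbb E\Big[\tilde G(\mathbf g)\prod_a\big(1+\lambda^{-4}y_a\mathrm{He}_4(\mathbf g_a)\big)\Big].$$

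Fix $y\in[-1,1]^n$. Since $|\mathrm{He}_4(t)|\le\max(6,t^4)$, the $a$th factor can be negative only when $|\mathbf g_a|>\lambda$. Its mean is one, so its mean absolute value $Z_a$ satisfies
$$1\le Z_a\le1+2\,\mathbb E[\mathbf g_a^4\mathbf 1\{|\mathbf g_a|>\lambda\}]\le1+1/n.$$
Let $\mathbf z$ have independent coordinates, where $\mathbf z_a$ has density $|1+\lambda^{-4}y_a\mathrm{He}_4|/Z_a$ with respect to the Gaussian measure. Then $|\Gamma(y)|\le e\,\mathbb E|\tilde G(\mathbf z)|$.

Each of these densities is even and at most $2+t^4$. Hence, for an absolute constant $C_0$,
$$\mathbb Ee^{s\mathbf z_a}\le1+\mathbb E[(\cosh(s\mathbf g_a)-1)(2+\mathbf g_a^4)]\le e^{C_0s^2}.$$
So $\mathbf u=U\mathbf z$ satisfies $\mathbb Ee^{v\cdot\mathbf u}\le e^{C_0|v|^2}$ for all $v$. Note also that $\max(1,|t|/\lambda)\le1+e^{|t|-\lambda}$. Using Lemma 11 and expanding the product,
$$\mathbb E|\tilde G(\mathbf z)|\le\mathbb E\prod_i\Big(1+\frac{e^{\mathbf u_i}+e^{-\mathbf u_i}}n\Big)\le\Big(1+\frac{2e^{C_0}}n\Big)^n.$$
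Thus $\|\Gamma\|_\infty$ is at most an absolute constant.

**Step 5: the high-degree terms are small.** Let $|S|=j\ge1$. If $j>D/4$, then $\partial_S^4\tilde G=0$, so assume $j\le D/4$. Let $z\in\mathbb C^n$ be supported on $S$, with $|z_a|=R:=\sqrt{nj}/D$ there.

Put $w=Uz/\lambda$, and let $I$ index the $D$ coordinates of $w$ of largest modulus. Step 1 gives
$$|w_I|\le\sqrt{D/n}\,R\sqrt j=j/\sqrt D.$$
So $\sum_{i\in I}|w_i|\le j$, and $|w_i|\le j/D\le1/4$ outside $I$. Lemma 11 gives $|\tilde G(z)|\le e^{3j}$. Cauchy's estimate on this torus then gives $|\partial_S^4\tilde G(0)|\le(24e^3/R^4)^j$.

There are at most $(en/j)^j$ sets of size $j$. The degree-$j$ coefficients of $\Gamma$ therefore have absolute sum at most
$$\Big(\frac{24e^4D^4}{nj^3}\Big)^j,$$
which is at most $2^{-j}$ when $j\ge14D^{4/3}n^{-1/3}$.

Let $G'$ keep the terms of $\Gamma$ of degree at most $\max(J,14D^{4/3}n^{-1/3})$. Then $\|G'\|_\infty\le\|\Gamma\|_\infty+1$ and $[G',q]=[\Gamma,q]$. Together with (3), this proves the lemma. ∎
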